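\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[An integral test for control with moving singularities]{An integral test for the control of ordinary and fractional differential equations with moving singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We seek a parameter for which a solution of an ordinary or Caputo differential equation has a prescribed integral up to a singular time that depends on the parameter. For scalar ordinary equations, Precup, Stan and Du found such a control between a lower and an upper solution when the right-hand side $f$ is Lipschitz in the state $x$ and bounded by $|x|/(as)+C$, where $a>1$ and $s$ is the time left to the singularity. We prove this conclusion for continuous systems of every order $0<\alpha\le1$, without uniqueness, under a one-sided bound $\langle f,x\rangle\le b(s)|x|^2+c(s)$ whose coefficients pass an explicit integral test. For $\alpha=1$ the test is also necessary for the conclusion to hold for all equations obeying the bound. For $\alpha<1$ it is necessary in the same sense under a regularity assumption, for instance when $s^\alpha b(s)$ is monotone and $s^\alpha c(s)$ is bounded. For $b(s)=\kappa s^{-\alpha}$ and bounded $c$ the exact condition is $\kappa<\Gamma(1+\alpha)$, and we determine the critical logarithmic correction. We also give a bisection algorithm for uniquely solvable equations and a version with several controls.
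\end{abstract}
\maketitle

\section{Introduction and preliminaries}

Singular differential equations occur in many models of physics and biology \cite{Torres}, and the position of the singularity may vary with a parameter \cite{GR}. When the parameter can be adjusted, one may ask for a value at which the quantity accumulated up to the singular time meets a given target. Precup, Stan and Du \cite{PSD} formulated this control problem and treated it by the method of lower and upper solutions of \cite{PPH}.

Two questions arising from their work motivate this paper.
\begin{description}
\item[(a)] How strong can the singularity be before a lower and an upper solution cease to guarantee a control?
\item[(b)] What is the right growth condition for fractional equations? An extension to such equations is suggested in \cite[Section~4]{PSD}, but no growth condition is specified there.
\end{description}

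Fix $0<\alpha\le 1$ and $\Theta>0$. For $\lambda$ in a compact interval $\Lambda$ we consider the system
\begin{equation}\label{P}
\begin{cases}
{}^cD^\alpha u(t)=f(t,u(t),\lambda),\quad t\in[0,\theta(\lambda)),\\
u(0)=u_0(\lambda)\in\R^N,
\end{cases}
\end{equation}
where ${}^cD^\alpha$ is the Caputo derivative and ${}^cD^1u=u'$. The function $f$ may be singular at $t=\theta(\lambda)$. A solution is a continuous function satisfying
\[
u=u_0(\lambda)+I^\alpha[f(\cdot,u,\lambda)],\qquad
I^\alpha F(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-t')^{\alpha-1}F(t')\,dt'.
\]
It is defined on $[0,\theta(\lambda))$ unless a smaller interval is named. Given $g\colon\R^N\to\R$, put
\[
\psi_\lambda(u)=\int_0^{\theta(\lambda)}g(u(t))\,dt .
\]
When \eqref{P} has a unique solution $u_\lambda$, we write $\varphi(\lambda)=\psi_\lambda(u_\lambda)$.

\begin{problem}[control problem]
Given $p\in\R$, find $\lambda^*\in\Lambda$ and an integrable solution $u^*$ of \eqref{P} for $\lambda=\lambda^*$ such that $\psi_{\lambda^*}(u^*)=p$.
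\end{problem}

A pair $(\lambda,u)$, where $u$ is an integrable solution of \eqref{P}, is a \emph{lower solution} of the control problem if $\psi_\lambda(u)<p$, and an \emph{upper solution} if $\psi_\lambda(u)>p$.

The main result of \cite{PSD}, Theorem~2.6 there, concerns $\alpha=N=1$ and $g(x)=x$. It gives a control between a lower and an upper solution if the data are continuous, $f$ is globally Lipschitz in $x$ away from the singular time, and
\begin{equation}\label{old}
|f(t,x,\lambda)|\le\frac{|x|}{a(\theta(\lambda)-t)}+C_\lambda ,
\end{equation}
with $a>1$ and $C_\lambda$ continuous in $\lambda$. We know of no later improvement of that theorem.

Our condition is expressed through the function
\[
\Phi(\gamma)=\frac{\Gamma(\gamma+\alpha)}{\Gamma(\gamma)}
\]
and its inverse $\Psi$. For $\alpha=1$ both are the identity of $\R$. For $\alpha<1$, $\Phi$ is an increasing bijection from $(-\alpha,\infty)$ onto $\R$ with $\Phi(0)=0$ (Lemma~\ref{phi}). We make the following assumptions.

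\begin{itemize}
\item[\textbf{(H1)}] The maps $\theta\colon\Lambda\to(0,\Theta]$, $u_0$ and $g$ are continuous, and $|g(x)|\le L(1+|x|)$ for some $L$. The map $f$ is continuous on $\{(t,x,\lambda):\lambda\in\Lambda,\ 0\le t<\theta(\lambda),\ x\in\R^N\}$.
\item[\textbf{(H2)}] There are continuous functions $b\colon(0,\Theta]\to\R$ and $c\colon(0,\Theta]\to[0,\infty)$ such that
\[
\langle f(t,x,\lambda),x\rangle\le b(s)|x|^2+c(s),\qquad s=\theta(\lambda)-t .
\]
\item[\textbf{(H3)}] $\int_0^\Theta R(s)\,ds<\infty$, where
\[
B(s)=\int_s^\Theta\Psi\big(r^\alpha b(r)\big)\frac{dr}{r},\qquad
R(s)=e^{B(s)}\Big(1+2\int_s^\Theta e^{-2B(r)}r^{\alpha-1}c(r)\,dr\Big)^{1/2}.
\]
\end{itemize}

We prove that under (H1)--(H3) there is a control between any lower and any upper solution (Theorem~\ref{main}). This contains the theorem of \cite{PSD}. No Lipschitz condition is needed, $f$ may grow superlinearly in $x$, and $b$ may oscillate and change sign.

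We also prove a converse (Theorem~\ref{sharp}). If $\alpha=1$ and (H3) fails, then some equation satisfying (H1) and (H2) has a lower and an upper solution but no control. The same holds for $\alpha<1$ if $s^\alpha c(s)$ is bounded and, near $s=0$, the function $s^\alpha b(s)$ either is monotone or lies between positive constants and has square integrable oscillation in $\log s$. For arbitrary $b\ge0$ and $c\le Cb$ we obtain an exact, though implicit, criterion at every order.

\begin{examA}
Let $b(s)=\kappa s^{-\alpha}$ and $c=0$. Then $R(s)=(\Theta/s)^{\Psi(\kappa)}$, so (H3) means
\[
\kappa<\Phi(1)=\Gamma(1+\alpha).
\]
For $\alpha=1$ and $\kappa=1/a$, this is the restriction $a>1$ in \eqref{old}. For $\alpha<1$ the critical singularity is $s^{-\alpha}$, and \eqref{old} is insufficient for every $a$ (Remark~\ref{fail}).
\end{examA}

The usual weakly singular Gr\"onwall lemmas \cite{Henry,LY} require a coefficient that is bounded or lies in $L^r$ with $r>1/\alpha$. This excludes Example~A. We work instead in the variable $\log(1/s)$, in which the fractional kernel becomes a series of exponentials, and estimate a quadratic energy of the resulting modes.

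Several of the ideas involved come from earlier work. Representing a memory kernel by exponential modes, and using their energy, is the diffusive method of \cite{Montseny,TMSO}. The quotient $\Phi$ describes the classical action of fractional integrals on powers \cite{SKM}, and similar quotients parametrize Hardy potentials \cite{BGJP}. Our lower bound adapts the entropy idea behind the Donsker--Varadhan formula \cite{DV}, under a hypothesis in the spirit of Hartman and Wintner \cite{HW}. Non-uniqueness is handled by Tonelli's delayed approximations and the interpolation used in proofs of Kneser's theorem (see \cite[Chapter~II]{Hartman}).

Section~2 contains the estimates and the controllability theorem, and Section~3 its converse. Section~4 deals with approximation and with a borderline example. Section~5 treats several controls.

We shall use two known results. The first is the integrated form of an inequality of Tuan and Trinh \cite[Theorem~3 of the arXiv version]{TT}. For $\alpha=1$ it is the chain rule.

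\begin{theorem}\label{convex}
Let $V\in C^2(\R^N)$ be convex, $F\in C([0,T],\R^N)$ and $u=u(0)+I^\alpha F$. Then
$V(u)\le V(u(0))+I^\alpha\langle\nabla V(u),F\rangle$ on $[0,T]$.
\end{theorem}

\begin{theorem}[Gr\"onwall inequality]\label{gron}
Let $Y\ge0$ be continuous on $[0,T]$ and satisfy $Y\le Y_0+A\,I^\alpha Y$ with constants $Y_0\ge0$ and $A>0$. Then $Y(t)\le2Y_0e^{\mu t}$, where $\mu^\alpha=2A$.
\end{theorem}

The latter follows by applying $I^\alpha e^{\mu t}\le\mu^{-\alpha}e^{\mu t}$ to estimate $\max e^{-\mu t}Y(t)$. We also recall that
\begin{equation}\label{holder}
|I^\alpha F(t)-I^\alpha F(t')|\le\frac{2\|F\|_\infty}{\Gamma(1+\alpha)}|t-t'|^\alpha .
\end{equation}

\section{Auxiliary lemmas and the controllability result}

\subsection{Properties of the function $\Phi$}
In this subsection $0<\alpha<1$. The binomial series gives, for $y>0$,
\[
k(y):=\frac{(1-e^{-y})^{\alpha-1}}{\Gamma(\alpha)}=\sum_{n\ge0}k_ne^{-ny},\qquad
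k_n=\frac{\Gamma(n+1-\alpha)}{\Gamma(\alpha)\Gamma(1-\alpha)\,n!}.
\]
Thus $k_n>0$, $k_0=1/\Gamma(\alpha)$ and $k_n=O(n^{-\alpha})$. In particular $\sum k_n/(n+1)<\infty$.

\begin{lemma}\label{phi}
The function $\Phi$ is a smooth bijection from $(-\alpha,\infty)$ onto $\R$ with $\Phi'>0$, and
\begin{equation}\label{series}
\frac1{\Phi(\gamma)}=\sum_{n\ge0}\frac{k_n}{n+\gamma},\qquad
\frac{\Phi'(\gamma)}{\Phi(\gamma)^2}=\sum_{n\ge0}\frac{k_n}{(n+\gamma)^2}\qquad(\gamma\ne0).
\end{equation}
For every $\gamma>-\alpha$ and every sequence $z_n=O(1/n)$ in $\R^N$,
\begin{gather}
\Phi(\gamma+1)-\Phi(\gamma)\ge\frac{\alpha}{\gamma+2},\label{gap}\\
\Phi(\gamma)\Big|\sum_{n\ge0}k_nz_n\Big|^2\le\sum_{n\ge0}(n+\gamma)k_n|z_n|^2.\label{spectral}
\end{gather}
\end{lemma}

\begin{proof}
For $\gamma>0$, Euler's beta integral gives $\int_0^\infty e^{-\gamma y}k(y)\,dy=\Gamma(\gamma)/\Gamma(\gamma+\alpha)$. This is the first identity in \eqref{series}. It extends by analytic continuation, and differentiation gives the second. The formula $\Phi(\gamma)=\gamma\,\Gamma(\gamma+\alpha)/\Gamma(\gamma+1)$ shows that $\Phi$ is smooth, that $\Phi'(0)=\Gamma(\alpha)$, and that $\Phi\to-\infty$ as $\gamma\downarrow-\alpha$. By \eqref{series}, $\Phi'>0$ elsewhere and $\Phi\to\infty$ as $\gamma\to\infty$.

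The left side of \eqref{gap} equals $\alpha\Gamma(\gamma+\alpha)/\Gamma(\gamma+1)$. Since $\Gamma$ is log-convex,
\[
\Gamma(\gamma+1)\le(\gamma+\alpha)^{1-\alpha}\Gamma(\gamma+\alpha)\le(\gamma+2)\Gamma(\gamma+\alpha),
\]
which proves \eqref{gap}.

Inequality \eqref{spectral} is trivial for $\gamma=0$. For $\gamma\ne0$ put
\[
X_0=k_0z_0,\quad X_1=\sum_{n\ge1}k_nz_n,\quad \sigma_0=\frac{k_0}\gamma,\quad\sigma_1=\sum_{n\ge1}\frac{k_n}{n+\gamma}>0 .
\]
By the Cauchy--Schwarz inequality, the right side of \eqref{spectral} is at least
\[
\frac{|X_0|^2}{\sigma_0}+\frac{|X_1|^2}{\sigma_1}
=\frac{|X_0+X_1|^2}{\sigma_0+\sigma_1}+\frac{|\sigma_1X_0-\sigma_0X_1|^2}{\sigma_0\sigma_1(\sigma_0+\sigma_1)} .
\]
Both $\sigma_0$ and $\sigma_0+\sigma_1=1/\Phi(\gamma)$ have the sign of $\gamma$, so the last term is nonnegative.
\end{proof}

\subsection{Properties of the solutions}
Write $s=\Theta e^{-y}$ with $y\ge0$, and set
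\[
q(y)=s^\alpha b(s),\qquad h(y)=s^\alpha c(s),\qquad\gamma(y)=\Psi(q(y)),\qquad\rho(y)=R(s).
\]
Then $B(s)=\int_0^y\gamma$ and
\begin{equation}\label{rho}
\rho\rho'=\gamma\rho^2+h,\qquad\rho(0)=1.
\end{equation}
Condition (H3) reads $\int_0^\infty\rho e^{-y}dy<\infty$. The main estimate bounds the mass of a solution near the singularity.

\begin{theorem}\label{tail}
Assume \emph{(H1)--(H3)}, and put
\[
K=\max\Big\{1,\ \max_{\lambda\in\Lambda}\frac{\sqrt{\Gamma(\alpha)}\,|u_0(\lambda)|}{R(\theta(\lambda))}\Big\},\qquad
\omega(\delta)=\frac{3K}{\alpha}\int_0^\delta R(s)\,ds .
\]
If $\lambda\in\Lambda$, $0\le\theta(\lambda)-\delta\le t_1<\theta(\lambda)$, and $u$ solves \eqref{P} on $[0,t_1]$, then
\begin{equation}\label{tailest}
\int_{\theta(\lambda)-\delta}^{t_1}|u(t)|\,dt\le\omega(\delta).
\end{equation}
\end{theorem}

\begin{proof}
The substitution $t=\theta(\lambda)-s$, $s=\Theta e^{-y}$, turns $[0,t_1]$ into an interval $[y_0,y_2]$. Put $U(y)=u(t)$ and $G(y)=s^\alpha f(t,u(t),\lambda)$. By (H2),
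\[
\langle G,U\rangle\le q|U|^2+h .
\]
If $\alpha=1$, then $U'=G$ and $q=\gamma$. Comparison of $|U|^2$ with \eqref{rho} gives $|U|\le K\rho$, and \eqref{tailest} follows. Let now $\alpha<1$.

\emph{Step 1: the energy.} In the new variable the integral equation is
\[
U(y)=u_0(\lambda)+\int_{y_0}^yk(y-\eta)G(\eta)\,d\eta .
\]
Hence $U=\sum_{n\ge0}k_nz_n$, where
\begin{equation}\label{modes}
z_n'=-nz_n+G,\qquad z_0(y_0)=\Gamma(\alpha)u_0(\lambda),\qquad z_n(y_0)=0\quad(n\ge1).
\end{equation}
Since $|z_n|\le\|G\|_\infty/n$ for $n\ge1$, the series $E=\sum k_n|z_n|^2$ and its termwise derivative converge uniformly on $[y_0,y_2]$. By \eqref{spectral}, at each point and for every $\mu>-\alpha$,
\begin{equation}\label{energy}
\tfrac12E'=-\sum_n nk_n|z_n|^2+\langle G,U\rangle\le\mu E+\big(q-\Phi(\mu)\big)|U|^2+h .
\end{equation}
The choice $\mu=\gamma(y)$ gives $\frac12E'\le\gamma E+h$. Also $E(y_0)=\Gamma(\alpha)|u_0(\lambda)|^2\le K^2\rho(y_0)^2$. As $K\ge1$, comparison with \eqref{rho} yields
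\begin{equation}\label{Ebound}
E\le K^2\rho^2 .
\end{equation}

\emph{Step 2: from the energy to the solution.} Because $\sum k_n=\infty$, the energy does not bound $U$ pointwise. We therefore use \eqref{energy} again, with $\mu=\gamma(y)+1$. Writing $\Delta=\Phi(\gamma+1)-\Phi(\gamma)$ and dividing by $\rho$, we get
\[
\frac{\Delta|U|^2}{\rho}\le-\frac12\Big(\frac E\rho\Big)'-\frac{E\rho'}{2\rho^2}+\frac{(\gamma+1)E+h}{\rho}.
\]
We have $\gamma>-1$ and $\rho'\ge\gamma\rho\ge-\rho$. By \eqref{rho} and \eqref{Ebound}, the last two terms are at most $K^2\rho/2$ and $K^2(\rho'+\rho)$, respectively. By \eqref{gap}, $\rho/\Delta\le(\rho'+2\rho)/\alpha$. Consequently
\begin{equation}\label{point}
|U|\le\frac{\Delta|U|^2}{2K\rho}+\frac{K\rho}{2\Delta}
\le-\frac1{4K}\Big(\frac E\rho\Big)'+\frac K\alpha(\rho'+2\rho).
\end{equation}
Let $\delta=\Theta e^{-y_1}$. Integration by parts and \eqref{Ebound} give
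\[
-\int_{y_1}^{y_2}\Big(\frac E\rho\Big)'e^{-y}dy\le K^2\rho(y_1)e^{-y_1}.
\]
Moreover $\rho'+2\rho\ge0$, and $\liminf_{y\to\infty}\rho e^{-y}=0$ by (H3). Hence
\[
\int_{y_1}^{y_2}(\rho'+2\rho)e^{-y}dy\le3\int_{y_1}^\infty\rho e^{-y}dy-\rho(y_1)e^{-y_1}.
\]
Multiply \eqref{point} by $\Theta e^{-y}$ and integrate over $[y_1,y_2]$. The boundary terms have a negative sum, since $K/4<K/\alpha$. What remains is \eqref{tailest}.
\end{proof}

To compare different parameters we fix the singular time. The function $v(\tau)=u(\theta(\lambda)\tau)$ satisfies, for $0\le\tau<1$, the equivalent equation
\begin{equation}\label{scaled}
v=u_0(\lambda)+I^\alpha[F(\cdot,v,\lambda)],\qquad F(\tau,x,\lambda)=\theta(\lambda)^\alpha f(\theta(\lambda)\tau,x,\lambda).
\end{equation}
For $0<T\le1$ put
\[
Q_T(\lambda,v)=\theta(\lambda)\int_0^Tg(v(\tau))\,d\tau ,
\]
so that $Q_1(\lambda,v)=\psi_\lambda(u)$.

\begin{lemma}\label{compact}
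Assume \emph{(H1)} and \emph{(H2)}.
\begin{enumerate}
\item[(i)] For each $T<1$ there is $M_T$ such that all solutions of \eqref{scaled} on $[0,T]$, for all $\lambda\in\Lambda$, satisfy $|v|\le M_T$. The same bound holds if $F$ is replaced by $\chi(x)F$, for any continuous $\chi\colon\R^N\to[0,1]$.
\item[(ii)] Let $\lambda_j\to\lambda$ and $T_j\to1$ with $T_j\le1$, and let $v_j$ solve \eqref{scaled} for $\lambda_j$ on $[0,T_j)$. Then a subsequence converges, locally uniformly on $[0,1)$, to a solution $v$ for $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\le T$, condition (H2) gives $\langle\chi F,x\rangle\le A(1+|x|^2)$ with $A$ independent of $\lambda$ and $\chi$. By Theorem~\ref{convex}, $Y=1+|v|^2$ satisfies $Y\le Y(0)+2AI^\alpha Y$. Theorem~\ref{gron} now gives (i).

By (i) and \eqref{holder}, for each $T<1$ the functions $v_j$ with $T_j>T$ are uniformly bounded and equicontinuous on $[0,T]$. The Arzel\`a--Ascoli theorem and a diagonal argument give the subsequence. The continuity of $F$ allows passage to the limit in \eqref{scaled}.
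\end{proof}

Solutions need not be unique, so we use approximations that are. Fix $T<1$ and let $\widetilde F=\chi(x)F$, where $\chi$ is as in (i), has compact support, and equals $1$ for $|x|\le M_T$. Write $S_\varepsilon v(\tau)=v(\max\{\tau-\varepsilon,0\})$.

\begin{lemma}\label{delay}
Assume \emph{(H1)} and \emph{(H2)}. For $\varepsilon>0$, $\lambda\in\Lambda$ and $r\in C([0,T],\R^N)$, the equation
\[
v=u_0(\lambda)+I^\alpha\big[\widetilde F(\cdot,S_\varepsilon v,\lambda)+r\big]
\]
has a unique solution $v[\varepsilon,\lambda,r]\in C([0,T],\R^N)$, which depends continuously on $(\lambda,r)$. If $\varepsilon_j\to0$, $\lambda_j\to\lambda$ and $\|r_j\|_\infty\to0$, then a subsequence of $v[\varepsilon_j,\lambda_j,r_j]$ converges uniformly to a solution of \eqref{scaled} on $[0,T]$.
\end{lemma}

\begin{proof}
The equation forces $v(0)=u_0(\lambda)$. For $i=0,1,\dots$, it expresses $v$ up to time $(i+1)\varepsilon$ as a continuous function of $\lambda$, $r$ and $v|_{[0,i\varepsilon]}$. This proves the first assertion.

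Since $\widetilde F$ is bounded, \eqref{holder} gives a uniformly convergent subsequence. By equicontinuity, the delayed functions have the same limit $v$. So $v$ solves \eqref{scaled} with $\widetilde F$ in place of $F$. Lemma~\ref{compact}(i) gives $|v|\le M_T$, and thus $\chi(v)=1$.
\end{proof}

\subsection{The continuity of the control functional}

\begin{theorem}\label{cont}
Assume \emph{(H1)--(H3)}. For every $\lambda\in\Lambda$ problem \eqref{P} has a solution, and all its solutions are integrable. Along the subsequence in Lemma~\emph{\ref{compact}(ii)},
\[
Q_{T_j}(\lambda_j,v_j)\to Q_1(\lambda,v).
\]
In particular, if \eqref{P} is uniquely solvable for every $\lambda\in\Lambda$, then $\varphi$ is continuous.
\end{theorem}

\begin{proof}
Lemma~\ref{delay} with $r=0$ gives a solution of \eqref{scaled} on each $[0,T]$, and Lemma~\ref{compact}(ii) then gives one on $[0,1)$. Integrability follows from \eqref{tailest}.

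Fix $T<1$ and let $\delta=\Theta(1-T)$. By \eqref{tailest}, whenever $T_j>T$,
\[
|Q_{T_j}(\lambda_j,v_j)-Q_T(\lambda_j,v_j)|\le L(\delta+\omega(\delta)),
\]
and the same bound holds for $|Q_1(\lambda,v)-Q_T(\lambda,v)|$. Uniform convergence on $[0,T]$ gives $Q_T(\lambda_j,v_j)\to Q_T(\lambda,v)$. Letting $j\to\infty$ and then $T\to1$ proves the convergence. Under uniqueness, every sequence $\lambda_j\to\lambda$ therefore has a subsequence along which $\varphi(\lambda_j)\to\varphi(\lambda)$, so $\varphi$ is continuous.
\end{proof}

We can now prove the controllability result. Its hypothesis concerns just one trajectory at each of two parameters, even when there are many.

\begin{theorem}\label{main}
Let $0<\alpha\le1$ and assume \emph{(H1)--(H3)}. Suppose that \eqref{P} has solutions $\underline u$ for $\lambda=\underline\lambda$ and $\overline u$ for $\lambda=\overline\lambda$ with
\[
\psi_{\underline\lambda}(\underline u)<p<\psi_{\overline\lambda}(\overline u).
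\]
Then there are $\lambda^*$ in the closed interval with endpoints $\underline\lambda$, $\overline\lambda$ and a solution $u^*$ for $\lambda=\lambda^*$ such that $\psi_{\lambda^*}(u^*)=p$.
\end{theorem}

\begin{proof}
Put $\lambda_\sigma=(1-\sigma)\underline\lambda+\sigma\overline\lambda$ for $0\le\sigma\le1$. Let $v^0,v^1$ be the rescaled forms of $\underline u,\overline u$. For all $T<1$ close to $1$ we have $Q_T(\lambda_0,v^0)<p<Q_T(\lambda_1,v^1)$. Fix such a $T$ and define
\[
r^i_\varepsilon=\widetilde F(\cdot,v^i,\lambda_i)-\widetilde F(\cdot,S_\varepsilon v^i,\lambda_i),\qquad i=0,1 .
\]
Then $\|r^i_\varepsilon\|_\infty\to0$ as $\varepsilon\to0$. Since $|v^i|\le M_T$ on $[0,T]$, we also have $v[\varepsilon,\lambda_i,r^i_\varepsilon]=v^i$ there. The function
\[
\sigma\longmapsto Q_T\big(\lambda_\sigma,\ v[\varepsilon,\lambda_\sigma,(1-\sigma)r^0_\varepsilon+\sigma r^1_\varepsilon]\big)
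\]
is continuous, is less than $p$ at $0$, and exceeds $p$ at $1$. So it equals $p$ at some $\sigma_\varepsilon$.

Let $\varepsilon\to0$ along a sequence for which $\sigma_\varepsilon$ converges. Lemma~\ref{delay} gives a parameter $\lambda^T$ between $\underline\lambda$ and $\overline\lambda$, and a corresponding solution $v^T$ of \eqref{scaled} on $[0,T]$, with $Q_T(\lambda^T,v^T)=p$. Finally, let $T\to1$ along a sequence for which $\lambda^T$ converges, and apply Lemma~\ref{compact}(ii) and Theorem~\ref{cont}.
\end{proof}

\begin{corollary}\label{power}
Condition \emph{(H3)} holds if
\[
\limsup_{s\to0}s^\alpha b(s)<\Gamma(1+\alpha)\qquad\text{and}\qquad c(s)=O(s^{-\alpha-\sigma})\ \text{ for some }\sigma<2 .
\]
In particular, Theorem~\ref{main} contains \cite[Theorem~2.6]{PSD}.
\end{corollary}

\begin{proof}
Choose $\gamma_0\in(0,1)$ such that $2\gamma_0>\sigma$ and $\gamma(y)\le\gamma_0$ for large $y$. By \eqref{rho}, $(\rho^2)'\le2\gamma_0\rho^2+Ce^{\sigma y}$ for large $y$. Hence $\rho=O(e^{\gamma_0y})$, which gives (H3). If $\alpha=1$ and \eqref{old} holds with $a>1$, take $c=\max_\Lambda C_\lambda$ and $b(s)=1/(as)+c$.
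\end{proof}

\section{Necessity of the integral test}

Let $b$ and $c\ge0$ be continuous on $(0,\Theta]$. We call $(b,c)$ \emph{admissible} if, for all data satisfying (H1) and (H2) and every $p$, the control problem is solvable whenever it has a lower and an upper solution. By Theorem~\ref{main}, (H3) implies admissibility.

For the converse we use, with $0<s_0\le\Theta$, the linear problem
\begin{equation}\label{linear}
{}^cD^\alpha w=b(s_0-t)\,w\quad\text{on }[0,s_0),\qquad w(0)=1 .
\end{equation}
It has a unique solution, given by Picard iteration, and this solution is positive if $\alpha=1$ or $b\ge0$. We first show that the growth rate $\gamma=\Psi(q)$ is attained under the following condition.

\begin{itemize}
\item[\textbf{(S)}] There are $y_0\ge0$ and $0<m\le M$ such that $m\le q\le M$ on $[y_0,\infty)$ and
\[
\int_{y_0}^\infty\int_0^1\big(q(y+\sigma)-q(y)\big)^2d\sigma\,dy<\infty .
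\]
\end{itemize}

\begin{lemma}\label{lower}
Let $\alpha<1$, assume \emph{(S)}, and put $s_0=\Theta e^{-y_0}$. There is $c_0>0$ such that the solution of \eqref{linear} satisfies $w(s_0-s)\ge c_0e^{B(s)}$ for all small $s>0$.
\end{lemma}

\begin{proof}
Let $W(y)=w(s_0-\Theta e^{-y})\ge1$. Then $W=\sum k_nz_n$, where the $z_n$ solve \eqref{modes} with $G=qW$ and $u_0=1$. On compact subsets of $(y_0,\infty)$, the numbers $(n+1)z_n$ lie between two positive constants independent of $n$. Below, $C$ denotes constants independent of $y$ and $n$.

\emph{Step 1: a slowly varying profile.} Put $\bar q(y)=\int_0^1q(y+\sigma)\,d\sigma\in[m,M]$. By (S) and the Cauchy--Schwarz inequality, $q(y)-\bar q(y)$ and $q(y+1)-\bar q(y)$ belong to $L^2(y_0,\infty)$. Hence so does $\bar q'(y)=q(y+1)-q(y)$. Define
\[
\mu=\Psi(\bar q),\qquad Z=\Psi'(\bar q)^{1/2},\qquad\xi_n=\frac{\bar qZ}{n+\mu}.
\]
The function $\mu$ takes values in a compact subset of $(0,\infty)$. So $(n+1)\xi_n$ lies between positive constants, and $(n+1)|\xi_n'|\le C|\bar q'|$. From \eqref{series},
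\begin{equation}\label{xi}
\sum k_n\xi_n^2=1,\qquad\sum k_n\xi_n=Z,\qquad\sum nk_n\xi_n^2=\bar qZ^2-\mu .
\end{equation}
Differentiating the first identity gives $\sum k_n\xi_n\xi_n'=0$.

\emph{Step 2: an entropy inequality.} For $y>y_0$ let
\[
\ell_n=\log(z_n/\xi_n),\qquad J=\sum k_n\xi_n^2\ell_n .
\]
Locally uniformly in $y$ we have $\ell_n=O(1)$ and $\ell_n'=O(n+1)$, so $J$ may be differentiated termwise. The numbers $\pi_n=k_n\xi_n/Z$ form a probability distribution. Let $\bar\ell$ and $X$ be the mean and the standard deviation of $(\ell_n)$ with respect to it. By \eqref{modes} and \eqref{xi},
\[
J'=\mu-\bar qZ^2+qW\sum k_n\xi_ne^{-\ell_n}+2Z\sum\pi_n\xi_n'(\ell_n-\bar\ell).
\]
The last term is at least $-CZ|\bar q'|X$. Since $W=\sum k_j\xi_je^{\ell_j}$, symmetrization gives
\[
W\sum k_n\xi_ne^{-\ell_n}=Z^2\sum_{n,j}\pi_n\pi_j\cosh(\ell_n-\ell_j)\ge Z^2(1+X^2).
\]
We use $q\ge m$, minimize over $ZX$, and apply Taylor's formula to $\Psi$ on $[m,M]$:
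\begin{align*}
J'&\ge\Psi(\bar q)+\Psi'(\bar q)(q-\bar q)+mZ^2X^2-CZ|\bar q'|X\\
&\ge\Psi(q)-C\big((q-\bar q)^2+|\bar q'|^2\big).
\end{align*}
The error term is integrable by Step~1. Hence $J(y)\ge\int_0^y\gamma-C$ for $y\ge y_0+1$. Finally, Jensen's inequality and $\xi_n\le C$ give
\[
e^J\le\sum k_n\xi_n^2e^{\ell_n}=\sum k_n\xi_nz_n\le CW .\qedhere
\]
\end{proof}

The next lemma turns a nonintegrable solution of \eqref{linear} into a control problem whose functional is finite everywhere but has a jump.

\begin{lemma}\label{jump}
Suppose that $\alpha=1$ or that $b\ge0$ on $(0,s_0]$, and that the solution of \eqref{linear} is not integrable. Let $N=1$, $\Lambda=[s_0/2,s_0]$, $\theta(\lambda)=\lambda$ and $g(x)=x$. There are $u_0$ and $f(t,x,\lambda)=b_\lambda(\lambda-t)x$ satisfying \emph{(H1)}, with $b_\lambda\le b$, such that
\[
\varphi(\lambda)=1\quad\text{for }\lambda<s_0,\qquad\varphi(s_0)=0 .
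\]
Thus $(b,c)$ is not admissible for any $c\ge0$.
\end{lemma}

\begin{proof}
For $0<s\le s_0$ put
\[
b_*(s)=\min\Big\{b(s),\frac{\Gamma(1+\alpha)}{2s^{\alpha}}\Big\},\qquad
b_\lambda(s)=b_*(s)+\Big(1-\frac{s_0-\lambda}{s}\Big)_+\big(b(s)-b_*(s)\big).
\]
Then $b_\lambda(s)$ is jointly continuous and nondecreasing in $\lambda$. Also $b_{s_0}=b$, and $b_\lambda(s)=b_*(s)$ for $s\le s_0-\lambda$. Let $w_\lambda>0$ solve ${}^cD^\alpha w=b_\lambda(\lambda-t)w$ with $w(0)=1$, and let $P(\lambda)=\int_0^\lambda w_\lambda$.

On an interval $[s_0/2,\lambda_1]$ with $\lambda_1<s_0$, the coefficients are bounded above by $b_{\lambda_1}$. Corollary~\ref{power} and Theorem~\ref{cont}, with $s_0$ in place of $\Theta$, show that $P$ is finite and continuous there. As $\lambda\to s_0$, Lemma~\ref{compact}(ii) and uniqueness give $w_\lambda(\lambda\tau)\to w(s_0\tau)$ for $0\le\tau<1$. Hence $P(\lambda)\to\infty$ by Fatou's lemma.

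Set $u_0(\lambda)=1/P(\lambda)$ for $\lambda<s_0$ and $u_0(s_0)=0$. This function is continuous, and $u_\lambda=u_0(\lambda)w_\lambda$ gives the stated values of $\varphi$. For $p=1/2$ there are a lower and an upper solution but no control.
\end{proof}

\begin{theorem}\label{sharp}
Let $b$ and $c\ge0$ be continuous on $(0,\Theta]$.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $(b,c)$ is admissible if and only if \emph{(H3)} holds.
\item[(ii)] The same equivalence holds for $\alpha<1$, provided that $s^\alpha c(s)$ is bounded and that either $s^\alpha b(s)$ is monotone near $0$ or \emph{(S)} holds.
\item[(iii)] Let $0<\alpha\le1$, $b\ge0$, and $c\le Cb$ for some $C>0$. Then $(b,c)$ is admissible if and only if the solution of \eqref{linear} with $s_0=\Theta$ is integrable.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii), sufficiency is Theorem~\ref{main}, so we suppose there that (H3) fails.

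(i) Let $P_0=\int_0^\Theta e^{B(s)}ds$. If $P_0=\infty$, Lemma~\ref{jump} applies with $s_0=\Theta$ and $w(t)=e^{B(\Theta-t)}$. Let $P_0<\infty$. Take $N=1$, $\Lambda=[\Theta/2,\Theta]$, $\theta(\lambda)=\lambda$, $g(x)=x$, $u_0(\lambda)=e^{B(\lambda)}$ and
\[
f(t,x,\lambda)=b(s)x+\frac{\zeta(s,\lambda)\,c(s)\,x}{\max\{x^2,e^{2B(s)}\}},\qquad s=\lambda-t,
\]
where the continuous function $\zeta\colon(0,\Theta]\times\Lambda\to[0,1]$ is still to be chosen. Then (H1) and (H2) hold, $f$ is Lipschitz in $x$ away from $s=0$, and
\[
u_\lambda(\lambda-s)=e^{B(s)}\Big(1+2\int_s^\lambda e^{-2B(r)}c(r)\zeta(r,\lambda)\,dr\Big)^{1/2}.
\]
For $\lambda<\Theta$ and $\delta>0$, let $P(\lambda,\delta)$ be the integral of this expression over $0<s<\lambda$ when
\[
\zeta(s,\lambda)=\Big(1-\frac s{\Theta-\lambda}\Big)_+\Big(1-\frac\delta s\Big)_+ .
\]
Since $P_0<\infty$, the function $P$ is finite and continuous in $\lambda$. It is nonincreasing in $\delta$. As $\delta\downarrow0$, the integrand increases to a function that is bounded below near $s=0$ by a positive multiple of $R$. So $P(\lambda,\delta)\to\infty$.

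By a partition of unity, there is a continuous $\delta(\lambda)>0$ on $[\Theta/2,\Theta)$ with $P(\lambda,\delta(\lambda))>P_0+1$. Use it in the definition of $\zeta$, and put $\zeta(s,\Theta)=0$. The resulting $\zeta$ is continuous, because it vanishes for $s\ge\Theta-\lambda$. Now $\varphi(\Theta)=P_0$, while $\varphi>P_0+1$ elsewhere. The target $p=P_0+1$ shows that $(b,c)$ is not admissible.

(ii) Suppose first that (S) holds. Then $\gamma\ge\Psi(m)>0$ for large $y$. As $h$ is bounded, $R\le Ce^B$, and so $\int_0^\Theta e^B=\infty$. Lemmas~\ref{lower} and~\ref{jump} show that $(b,c)$ is not admissible.

Suppose next that $q$ is eventually monotone. By Corollary~\ref{power}, its limit is at least $\Gamma(1+\alpha)$. If the limit is finite, then for large $y$ and $0\le\sigma\le1$ we have $(q(y+\sigma)-q(y))^2\le|q(y+1)-q(y)|$. The right side is integrable, so (S) holds. If the limit is infinite, apply the preceding paragraph to the pair $(\min\{b,\Gamma(1+\alpha)s^{-\alpha}\},0)$, which satisfies (S) and fails (H3). The resulting counterexample also satisfies (H2) with $(b,c)$.

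(iii) Necessity is Lemma~\ref{jump}. Conversely, let $w$ be integrable and let $u$ solve \eqref{P} on $[0,t_1]$, where $t_1<\theta=\theta(\lambda)$. The convex function $V(x)=(C+|x|^2)^{1/2}$ satisfies $\langle\nabla V,f\rangle\le bV$. By Theorem~\ref{convex},
\[
V(u)\le K_1+I^\alpha[b(\theta-\cdot)V(u)],\qquad K_1=\max_\Lambda V(u_0).
\]
Since $b,w\ge0$, the translate $\widehat w(t)=w(\Theta-\theta+t)$ satisfies $\widehat w\ge1+I^\alpha[b(\theta-\cdot)\widehat w]$. Theorem~\ref{gron}, applied to $(V(u)-K_1\widehat w)_+$ with $Y_0=0$, gives $|u|\le K_1\widehat w$. Thus \eqref{tailest} holds with $\omega(\delta)=K_1\int_{\Theta-\delta}^\Theta w$. The proofs of Theorems~\ref{cont} and~\ref{main} use (H3) only through \eqref{tailest}, with a nondecreasing $\omega$ that tends to $0$ at $0$. They therefore apply unchanged.
\end{proof}

\begin{remark}\label{fail}
The bound \eqref{old} does not guarantee a control when $\alpha=a=1$, nor when $\alpha<1$ and $a>0$ is arbitrary. In both cases $b(s)=\Gamma(1+\alpha)s^{-\alpha}$ is at most $1/(as)$ on some interval $(0,s_0]$. The solution of \eqref{linear} is not integrable, by direct computation if $\alpha=1$ and by Lemma~\ref{lower} otherwise. Lemma~\ref{jump} then gives a linear counterexample satisfying \eqref{old} with $C_\lambda=0$. Its coefficient tends to $+\infty$ at the singular time for every $\lambda$.
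\end{remark}

\section{Approximate solution of the control problem}

Assume (H1)--(H3), suppose that \eqref{P} is uniquely solvable for every $\lambda\in\Lambda$, and let $\varphi(\underline\lambda)<p<\varphi(\overline\lambda)$. The bisection scheme of \cite{PSD} evaluates $\varphi$, which requires integration up to the singularity. Theorem~\ref{tail} lets us stop at a distance fixed in advance. Indeed, for $0<\delta<\min\theta$,
\begin{equation}\label{trunc}
|\varphi(\lambda)-\varphi_\delta(\lambda)|\le L(\delta+\omega(\delta)),\qquad\text{where }\ 
\varphi_\delta(\lambda)=\int_0^{\theta(\lambda)-\delta}g(u_\lambda(t))\,dt .
\end{equation}

\begin{algorithm}[Truncated bisection]
Given $\varepsilon>0$, choose $0<\delta<\min\theta$ with $L(\delta+\omega(\delta))\le\varepsilon/3$. Set $\lambda^-=\underline\lambda$ and $\lambda^+=\overline\lambda$. Repeat the following with $\lambda=(\lambda^-+\lambda^+)/2$.
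\begin{itemize}
\item If $|\varphi_\delta(\lambda)-p|\le2\varepsilon/3$, stop and return $\lambda$.
\item If $\varphi_\delta(\lambda)<p-2\varepsilon/3$, replace $\lambda^-$ by $\lambda$.
\item If $\varphi_\delta(\lambda)>p+2\varepsilon/3$, replace $\lambda^+$ by $\lambda$.
\end{itemize}
\end{algorithm}

\begin{theorem}
Under the assumptions of this section, the algorithm stops after finitely many steps, and its output satisfies $|\varphi(\lambda)-p|\le\varepsilon$.
\end{theorem}

\begin{proof}
The error bound follows from \eqref{trunc}. Let $\eta=\min\{\varepsilon/3,\,p-\varphi(\underline\lambda),\,\varphi(\overline\lambda)-p\}>0$. By \eqref{trunc}, at every step $\varphi(\lambda^-)\le p-\eta$ and $\varphi(\lambda^+)\ge p+\eta$. The distance between $\lambda^-$ and $\lambda^+$ is halved each time, and $\varphi$ is uniformly continuous by Theorem~\ref{cont}. So the process must stop.
\end{proof}

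\begin{examB}
Let $s^\alpha c(s)$ be bounded, and consider the borderline coefficient
\[
b(s)=\frac{\Gamma(1+\alpha)}{s^\alpha}\Big(1-\frac{\beta}{1+\log(\Theta/s)}\Big),\qquad\beta\in\R .
\]
Put
\[
\beta_\alpha=\frac{\Phi'(1)}{\Phi(1)}=\sum_{n\ge1}\Big(\frac1n-\frac1{n+\alpha}\Big).
\]
Taylor's formula gives $\gamma(y)=1-(\beta/\beta_\alpha)(1+y)^{-1}+O((1+y)^{-2})$. Hence $\rho(y)e^{-y}$ lies between two positive multiples of $(1+y)^{-\beta/\beta_\alpha}$. Since $q$ is monotone, Theorem~\ref{sharp} shows that
\[
(b,c)\text{ is admissible if and only if }\beta>\beta_\alpha .
\]
For instance, $\beta_1=1$ and $\beta_{1/2}=2-2\log2$.

For $\beta>\beta_\alpha$, Theorem~\ref{main} applies to the scalar equation with
\[
f(t,x,\lambda)=b(\theta(\lambda)-t)\,x+|x|^{1/2}.
\]
Indeed, (H2) holds with the pair $(b+1,1)$, and adding $1$ to $b$ changes $\gamma$ by an integrable function. Even for $\alpha=1$, this $f$ violates both the Lipschitz condition of \cite{PSD} and the bound \eqref{old} for every $a>1$.
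\end{examB}

\begin{remark}
The test also allows $s^\alpha b(s)$ to exceed the critical constant arbitrarily close to the singularity. For $\alpha=1$, $c=0$ and $b(s)=(\kappa+A\sin\log s)/s$, the function $R$ is comparable to $s^{-\kappa}$. The pair is therefore admissible exactly when $\kappa<1$, whatever the amplitude $A$.
\end{remark}

\section{Extension to several controls}

Let now $\Lambda=\prod_{i=1}^d[\lambda_i^-,\lambda_i^+]$, $g\colon\R^N\to\R^d$ and $p\in\R^d$. Theorems~\ref{tail} and~\ref{cont} and Lemmas~\ref{compact} and~\ref{delay} remain valid with the same proofs, since they use only the compactness of $\Lambda$. They yield a result of Poincar\'e--Miranda type.

\begin{theorem}
Assume \emph{(H1)--(H3)}. Suppose that, for each $i$, all solutions of \eqref{P} with $\lambda_i=\lambda_i^-$ satisfy $\psi_\lambda(u)_i\le p_i$, and all solutions with $\lambda_i=\lambda_i^+$ satisfy $\psi_\lambda(u)_i\ge p_i$. Then $\psi_{\lambda^*}(u^*)=p$ for some $\lambda^*\in\Lambda$ and some corresponding solution $u^*$.
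\end{theorem}

\begin{proof}
Let $\Pi$ be the nearest point projection onto $\Lambda$. For $T<1$ and $\varepsilon>0$, Brouwer's theorem gives a fixed point of
\[
\lambda\longmapsto\Pi\big(\lambda+p-Q_T(\lambda,v[\varepsilon,\lambda,0])\big).
\]
Let $\varepsilon\to0$ and then $T\to1$ along subsequences, as in the proof of Theorem~\ref{main}. We obtain $\lambda^*$ and a corresponding solution $u^*$ with $\lambda^*=\Pi(\lambda^*+p-\psi_{\lambda^*}(u^*))$. If $\psi_{\lambda^*}(u^*)_i<p_i$, this identity forces $\lambda_i^*=\lambda_i^+$, contrary to the hypothesis. The opposite inequality is excluded in the same way.
\end{proof}

\section{Conclusions}

For ordinary equations, (H3) characterizes the bounds of the form (H2) under which a lower and an upper solution always enclose a control. For fractional equations it is always sufficient, and it is necessary under the hypotheses of Theorem~\ref{sharp}(ii). Among power singularities, the critical one is $\Gamma(1+\alpha)s^{-\alpha}$. For $\alpha<1$ and irregular coefficients we do not claim that (H3) is necessary. In that case, provided $b\ge0$ and $c\le Cb$, Theorem~\ref{sharp}(iii) reduces the question to a single linear equation.

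\end{document}
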